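# Multiclass Data Segmentation up to the Sharp Penalty Threshold: A Class-Wise Frank-Wolfe Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faccio, Porcelli, Rinaldi and Stoll segment a graph into $K$ classes by minimizing a penalized Ginzburg–Landau energy with a greedy Frank-Wolfe (GFW) method. They prove an $O(T^{-1/2})$ rate for the Frank-Wolfe gap, provided the penalty parameter $\varepsilon$ is below a bound that shrinks with $K$ and with the fidelity weight.

We remove this restriction. We first determine the sharp threshold $\varepsilon^*$ below which the penalty is exact; with fixed labels, $\varepsilon^*\ge2$ on every graph. We then give a class-wise Frank-Wolfe method that converges for all $\varepsilon>0$ and has rate $O(1/T)$ for $\varepsilon\le\varepsilon^*$, although the energy need not be concave. For $\varepsilon<\varepsilon^*$, a sampled variant finds an exact binary strict local minimizer on any weighted graph with $n$ nodes. Its expected cost is $O(1)$ gradient evaluations plus a number of operations nearly linear in $n$.

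In contrast, GFW can need $\Omega(n^2)$ iterations for every $\varepsilon>1$, and finding a stationary point is CLS-hard for every rational $\varepsilon>2$.

## 1. Motivation

In semi-supervised segmentation, the classes of some nodes of a graph are known and the others must be inferred. We consider a connected undirected graph with $n$ nodes and $2\le K\le n$ classes. Its weight matrix $W\ge0$ has $m$ nonzero entries, and loops are allowed. The degrees are $d_i=\sum_jw_{ij}$, and $L_s=I-D^{-1/2}WD^{-1/2}$ with $D=\operatorname{diag}(d_i)$.

Each node $i$ of the labeled set $\mathcal L$ carries a coordinate vector $\hat u_i\in\{e_1,\dots,e_K\}$ and a weight $\omega_i=\omega_0>0$. The other nodes have $\omega_i=0$. Let $\Sigma$ be the set of $n\times K$ matrices whose rows $u_i$ lie in the unit simplex. Faccio, Porcelli, Rinaldi and Stoll [7] minimize over $\Sigma$ the energy

$$E(U)=\frac12\langle U,L_sU\rangle+\frac1\varepsilon\sum_iu_i^\top(\mathbf 1-u_i)+\sum_i\frac{\omega_i}2\|u_i-\hat u_i\|^2 .$$

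Their GFW method uses neither eigenvectors nor projections. One iteration costs one gradient evaluation, that is, $O(mK)$ operations. Their convergence theorem [7, Theorem 4.1] assumes

$$\varepsilon<\frac1{K(\rho^{\max}+\omega_0)},\qquad\rho^{\max}=\max_i\sum_j|(L_s)_{ij}|,\tag{1.1}$$

and bounds the smallest Frank-Wolfe gap among $T$ iterates by

$$\max\left(\sqrt{\frac{2nL\Delta}{\rho T}},\ \frac{2\Delta}T\right).\tag{1.2}$$

Here $L$ is the Lipschitz constant of $\nabla E$, $\Delta=E(U_0)-\min E$, and $\rho$ is a line search constant, smaller than $1/2$ for the Armijo rule. Under (1.1) and a concavity condition, they also show that one iteration suffices.

Condition (1.1) is restrictive. For the image experiments of [7] it requires $\varepsilon<2.5\cdot10^{-6}$, while the value used is $0.1$. The network experiments use $\varepsilon=50$. We ask what can be guaranteed for all values of $\varepsilon$.

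### Contribution

First, we identify the sharp exact-penalty threshold $\varepsilon^*$ (Theorem 2.2). It is at least $2/\rho^{\max}$, whatever $K$ and $\omega_0$ are. It is at least $2$ when the labeled rows are held fixed, as happens in the GFW experiments of [7].

Second, we prove the bound (1.2) without assumption (1.1), for a class-wise method with the same total cost (Theorem 4.2). The factor $nL$ is replaced by a quantity $\Gamma\le nL$ that vanishes for $\varepsilon\le\varepsilon^*$, and the bound then becomes $\Delta/T$. For $\varepsilon<\varepsilon^*$ we obtain gap zero, at a binary strict local minimizer, in expected time

$$O\big(mK+n\,\theta^{-3}\log^5(n/\theta)\big),\qquad\theta=\min\{1,\ 2/\varepsilon-2/\varepsilon^*\}$$

(Theorem 4.4). Up to the second term, the cost of the one-iteration regime of [7] therefore extends to the whole exact range.

Third, we show that these results cannot be had with GFW and that the value $2$ cannot be raised. GFW attains (1.2), up to a constant, for every $\varepsilon>1$ (Theorem 3.2). For $\varepsilon>2$, stationarity is CLS-hard already with three classes (Theorem 5.1).

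### Organization of the paper

Section 2 treats the model and its threshold. Section 3 discusses existing methods and the limits of GFW. Section 4 contains the new algorithms and the main theorems, Section 5 the hardness result, and Section 6 some open questions. The proofs are in the Appendix.

## 2. Models for multiclass segmentation

We treat two feasible sets $\mathcal X$ together.

- In the *soft model*, $\mathcal X=\Sigma$ and every node is *free*. This is the problem posed in [7].
- In the *hard model*, $\mathcal X=\Sigma_{\mathcal L}=\{U\in\Sigma:u_i=\hat u_i\text{ for }i\in\mathcal L\}$, and only the unlabeled nodes are free. GFW never changes a binary row, so with the initialization of [7] it stays in $\Sigma_{\mathcal L}$.

We write $\mathcal F\neq\emptyset$ for the set of free nodes, $E^*=\min_{\mathcal X}E$ and $\Delta=E(U_0)-E^*$. Unless a model is named, statements hold for both.

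Let $A$ have zero diagonal and entries $a_{ij}=w_{ij}/\sqrt{d_id_j}$ for $i\ne j$. Put

$$\eta=\frac2\varepsilon,\qquad\ell_i=(L_s)_{ii}\le1,\qquad r_i=\sum_ja_{ij}>0,\qquad\kappa_i=\ell_i+\omega_i-\eta .$$

Then $\rho^{\max}=\max_i(\ell_i+r_i)$. Since $\mathbf 1^\top L_s\mathbf 1\ge0$, we have $\sum_ir_i\le n$. On $\Sigma$,

$$E(U)=\text{const}+\sum_i\Big(\frac{\kappa_i}2\|u_i\|^2-\omega_i\langle\hat u_i,u_i\rangle\Big)-\frac12\sum_{i,j}a_{ij}\langle u_i,u_j\rangle.\tag{2.1}$$

The Hessian acts as $H=\operatorname{diag}(\kappa_i)-A$. Up to an irrelevant multiple of $\mathbf 1$, row $i$ of the gradient is

$$G_i=\kappa_iu_i-h_i,\qquad h_i=(AU)_i+\omega_i\hat u_i.\tag{2.2}$$

We call the entries of $h=h(U)$ *scores*. The Frank-Wolfe gap is

$$g(U)=\max_{S\in\mathcal X}\langle\nabla E(U),U-S\rangle=\sum_{i\in\mathcal F}\max_c\,\langle G_i,u_i-e_c\rangle,$$

and $U$ is stationary exactly when $g(U)=0$. Since $0\preceq L_s\preceq2I$, we have $E\ge0$ on $\Sigma$ and $E\le n+n/\varepsilon$ on $\Sigma_{\mathcal L}$.

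### 2.1. The sharp exact-penalty threshold

Define

$$\varepsilon^*=\frac2{\max_{i\in\mathcal F}\big(\ell_i+\min\{\omega_i,r_i\}\big)}.$$

Thus $\varepsilon^*\ge2/\rho^{\max}$ always, and $\varepsilon^*\ge2$ in the hard model.

A free node is *pinned* if $\omega_i\ge r_i$ and $\eta\ge\ell_i+r_i$. The remaining free nodes are *active*. If $\varepsilon\le\varepsilon^*$, every active node has $\omega_i<r_i$ and $\kappa_i\le0$. The next lemma lets us fix the pinned rows. Related pinning effects for graph Allen–Cahn and MBO dynamics are studied in [9].

**Lemma 2.1.** *(i) Suppose that $u_i=e_b$, and that either $i$ is unlabeled or $\hat u_i=e_b$. Then $G_{ic}-G_{ib}\ge\eta-\ell_i-r_i$ for all $c\ne b$.*

*(ii) If $i$ is pinned, replacing $u_i$ by $\hat u_i$ does not increase $E$.*

**Theorem 2.2.** *If $\varepsilon<\varepsilon^*$, every local minimizer of $E$ on $\mathcal X$ is binary and strict. The global minimizers are exactly the minimizers of the unpenalized energy over the binary points of $\mathcal X$.*

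*The threshold is sharp. Loopless graphs with unit degrees have $\varepsilon^*=2$ in the hard model, and $\varepsilon^*=2/(1+\min\{\omega_0,1\})$ in the soft model with $\mathcal L\ne\emptyset$. For all $K$, $\omega_0$ and $\varepsilon>\varepsilon^*$, some such instance has no binary global minimizer.*

Since $\ell_i+\omega_i\le\lambda_{\max}(L_s+\operatorname{diag}(\omega_i))$, this contains the exactness result [7, Theorem 2.3], whose threshold is at most $2/\omega_0$. Arguing one row at a time is classical for multilinear relaxations [17, 13]. The additional point here is the treatment of the labeled rows, in which $E$ may be strongly convex.

## 3. Existing approaches: Frank-Wolfe schemes and their limits

The bound (1.2) is a form of the nonconvex rate of Lacoste-Julien [10]. Block-coordinate variants have the same exponent in general [5], and faster rates under a Kurdyka–Łojasiewicz condition [3].

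The rate $O(1/T)$ for the Frank-Wolfe gap is known for concave objectives [12, 20, 16]. The closest of these works is that of Lê-Huu and Alahari [12] on quadratic relaxations of random fields. They also obtain $O(1/T)$ for a different, regularized gap. For general quadratic programs, Ye's method [19] depends nearly linearly on the inverse accuracy, with additional polynomial factors in the dimension. None of these results gives an exact solution in nearly linear time.

We recall GFW. At $U_k$, row $i$ of the vertex $S_k$ is $e_c$, where $c$ minimizes $G_{ic}$ over the support of $u_i$. The method sets $U_{k+1}=U_k+\alpha_k(S_k-U_k)$ and monitors

$$g_k=\langle\nabla E(U_k),U_k-S_k\rangle\le g(U_k).$$

The Armijo rule has parameters $\gamma\in(0,1/2)$ and $\delta_0\in(0,1)$. It takes the largest $\alpha_k\in\{1,\delta_0,\delta_0^2,\dots\}$ with $E(U_k)-E(U_{k+1})\ge\gamma\alpha_kg_k$.

If the labeled rows start at their labels, convergence in one iteration holds well beyond (1.1).

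**Proposition 3.1.** *Let $\varepsilon\le2/\rho^{\max}$ and $U_0\in\Sigma_{\mathcal L}$. Then the Armijo rule accepts $\alpha_0=1$, and $S_0$ is stationary in both models.*

When $\rho^{\max}=2$, this covers $\varepsilon\le1$. Immediately above that value, GFW can be slow or fail.

**Theorem 3.2.** *Fix $\varepsilon>1$, $K\ge2$, $\omega_0$ and the Armijo parameters. There are $c_0>0$ and arbitrarily large graphs, with $\rho^{\max}=2$ and boundedly many neighbors per node, with the following properties.*

*(i) From some $U_0\in\Sigma_{\mathcal L}$, GFW has $g_k\ge c_0$ for all $k\le c_0n^2$.*

*(ii) From another $U_0\in\Sigma_{\mathcal L}$, GFW has $g(U_k)\ge c_0$ for all $k$.*

In (i) we have $L=O(1)$ and $\Delta\le2n$, so (1.2) is attained up to a constant at $T\approx c_0n^2$. The cause is the step size shared by all rows. The cause of (ii) is the restriction to the current support. We change both features.

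## 4. Projection-free methods: a class-wise Frank-Wolfe algorithm

Throughout, we count real arithmetic operations, square roots, comparisons and random draws at unit cost.

Our method moves all rows toward one class, each with its own step size. This is a continuous analogue of the expansion moves of Boykov, Veksler and Zabih [4], but no cut problem is solved. If row $i$ alone moves a fraction $t$ of the way to $e_c$, the energy decreases by

$$\pi_{ic}(t)=t\langle G_i,u_i-e_c\rangle-\frac{\kappa_i}2t^2\|u_i-e_c\|^2 .$$

Simultaneous moves toward the same class can only help one another.

**Lemma 4.1.** *Let $U\in\Sigma$ and $u_i'=(1-t_i)u_i+t_ie_c$ with $t_i\in[0,1]$. Then $E(U)-E(U')\ge\sum_i\pi_{ic}(t_i)$.*

**Algorithm 4.1** Class-wise Frank-Wolfe (CFW) method

1. Choose a point of $\mathcal X$ and set its pinned rows to their labels. If $\varepsilon\le\varepsilon^*$, visit the active rows once and replace each by a coordinate vector minimizing $E$. Call the result $U_0$.
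2. For $k=0,1,\dots$
3. &emsp;Choose a class $c$.
4. &emsp;For each active $i$, let $t_i$ maximize $\pi_{ic}$ on $[0,1]$, with $t_i\in\{0,1\}$ if $\kappa_i\le0$.
5. &emsp;Obtain $U_{k+1}$ by replacing every active row by $(1-t_i)u_i+t_ie_c$.
6. End for

Step 1 costs $O(mK)$ and does not increase $E$, by Lemma 2.1 and concavity in the rounded rows. We consider two rules for Step 3:

- The *random rule* draws $c$ uniformly.
- The *greedy rule* computes $c_i\in\arg\min_cG_{ic}$ for each active $i$. It then picks $c$ maximizing $\sum_{i:\,c_i=c}\max_{t\in[0,1]}\pi_{ic}(t)$.

**Theorem 4.2 (Convergence Rate of CFW).** *Let $\varepsilon>0$ be arbitrary, and let $\Gamma=\sum_{i\text{ active}}\max\{\kappa_i,0\}$. For either rule and every integer $T\ge1$, the following hold.*

*(i) We have*

$$\frac1{KT}\sum_{k<KT}\mathbb E\,g(U_k)\le\max\left(2\sqrt{\frac{\Gamma\Delta}T},\ \frac{2\Delta}T\right).$$

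*(ii) If $\varepsilon\le\varepsilon^*$, all iterates are binary and the left-hand side is at most $\Delta/T$.*

*(iii) Consider the hard model with $\varepsilon\ge2$, and let $\lambda\ge0$ be the least eigenvalue of the unlabeled block of $L_s$. Then*

$$\mathbb E\min_{k<2KT}g(U_k)\le\frac{7n}T+2n\sqrt{\frac{(1-2/\varepsilon)\,(2/\varepsilon-\lambda)_+}T}.$$

*(iv) With the random rule, $KT$ steps cost $O(mKT)$ operations, as do $T$ iterations of GFW. The same holds for the deterministic greedy rule if $\varepsilon\le\varepsilon^*$.*

Since $\kappa_i=H_{ii}\le L$, we have $\Gamma\le nL$. Hence (i) is never worse than (1.2) with $\rho\le1/2$. Part (iii) does not involve $\omega_0$, and gives the bound $10n/T$ whenever $T\le\varepsilon$. This includes the values $\varepsilon=50$ and $T\le30$ of the network experiments in [7].

We now turn to exact solutions. Let $\varepsilon<\varepsilon^*$ and $\theta=\min\{1,2/\varepsilon-2/\varepsilon^*\}$. A unit Frank-Wolfe step in one binary row relabels a node, as in Besag's iterated conditional modes [2]. If only substantial improvements are accepted, as in approximate local search [15], then $O(n/\theta)$ relabelings suffice.

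The difficulty is their cost. A node with many neighbors may be relabeled repeatedly, and exact updating touches all its neighbors each time. We avoid this by sampling. The symmetric normalization of $L_s$ makes the variance independent of the degrees.

**Lemma 4.3.** *After $O(mK)$ preprocessing, the following is possible. Given $\xi,p\in(0,1)$ and $Z\in[-1,1]^{n\times K}$ with $q$ nonzero entries, one computes a sparse matrix $Y$ in $O(q\,\xi^{-2}\log(nK/p))$ operations. With probability at least $1-p$, every entry of $Y-AZ$ has modulus at most $\xi$.*

To keep the errors from accumulating, we use dyadic time intervals. This device comes from continual counting [6] and robust interior point methods [14]. Put $M=\lfloor6n/\theta\rfloor+1$ and $B=\lfloor\log_2M\rfloor+1$.

**Algorithm 4.2** Sampled relabeling method

1. Compute $U_0$ as in Algorithm 4.1, and set $\tilde h^0=h(U_0)$.
2. For $k=1,\dots,M$
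3. &emsp;Find an active node $i$, currently in class $b$, and a class $c$ with $\tilde h^{k-1}_{ic}-\tilde h^{k-1}_{ib}\ge\theta/2$. If there is none, STOP.
4. &emsp;Obtain $U_k$ from $U_{k-1}$ by setting $u_i=e_c$.
5. &emsp;Let $2^l$ be the largest power of two dividing $k$. Compute $Y_k$ by Lemma 4.3, with fresh randomness, $Z=U_k-U_{k-2^l}$, $\xi=\theta/(8B)$ and $p=1/(2M)$.
6. &emsp;Set $\tilde h^k=\tilde h^{k-2^l}+Y_k$.
7. End for

**Theorem 4.4 (Exact Termination in Nearly Linear Time).** *Let $\varepsilon<\varepsilon^*$. On any weighted graph, Algorithm 4.2 uses*

$$O\big(mK+n\,\theta^{-3}\log^5(n/\theta)\big)$$

*operations. With probability at least $1/2$, it returns a binary $U\in\mathcal X$ such that*

$$E(U)\le E(U_0),\qquad G_{ic}-G_{ib}\ge\theta/4\quad\text{whenever } i\in\mathcal F,\ u_i=e_b,\ c\ne b.\tag{4.1}$$

*Such a point is a strict local minimizer and has $g(U)=0$. Checking (4.1) and restarting on failure gives an always correct method with the same expected cost.*

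*If each node has at most $N_{\max}$ neighbors, exact score updates give (4.1) deterministically in $O(mK+nN_{\max}\theta^{-1}\log K)$ operations.*

For example, take the hard model with fixed $K$ and $1<\varepsilon<2$. The instances of Theorem 3.2 are then solved to exact local optimality in $O(n)$ operations. GFW needs $\Omega(n^3)$ operations to bring the gap below a constant.

In the soft model, $\varepsilon^*$ may be smaller than $2$, because labeled rows can become fractional. Fast convergence nevertheless persists up to $\varepsilon=2$ if $\omega_0$ is moderately large.

**Proposition 4.5.** *Consider the soft model with $\varepsilon\le2$ and $\omega_0\ge1+2/\varepsilon$. For $\delta\in(0,1]$, put*

$$J=\min\left\{\frac{2K\Delta}\delta,\ \frac\Delta{2/\varepsilon-1}\right\},$$

*omitting the second entry if $\varepsilon=2$. A deterministic projection-free method reaches $g(U)\le\delta$ in $O\big((1+J)K\log(2+n\omega_0\Delta/\delta^2)\big)$ steps, each of cost $O(mK)$.*

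Thus the dependence on the accuracy is logarithmic for $\varepsilon<2$, whereas (1.2) gives $\delta^{-2}$.

## 5. Hardness beyond the threshold

Fearnley, Goldberg, Hollender and Savani [8] proved that the following problem is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. One is given a rational quadratic polynomial $f$ and a tolerance $\zeta>0$ in binary. One must find $x\in[0,1]^N$ with $\partial_if(x)\le\zeta$ whenever $x_i>0$, and $\partial_if(x)\ge-\zeta$ whenever $x_i<1$.

Our energy has only attractive interactions. Three classes nevertheless suffice to simulate interactions of both signs.

**Theorem 5.1.** *Fix $K\ge3$ and rationals $\varepsilon>2$ and $\omega_0\ge1$. In either model, finding $U\in\mathcal X$ with $g(U)\le\delta$, for $\delta$ given in binary, is CLS-hard. This holds for loopless graphs with rational weights and unit degrees.*

Hence, unless CLS can be solved in polynomial time, the polynomial dependence on $\log(1/\delta)$ in Section 4 does not extend to any rational $\varepsilon>2$.

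## 6. Conclusions and Future Work

For the hard model on loopless graphs with unit degrees, and fixed $K\ge3$, the results are as follows.

| Range | Worst case for GFW | Guarantee proved here |
|---|---|---|
| $\varepsilon\le1$ | one iteration | stationarity, for every $\omega_0$ |
| $1<\varepsilon<2$ | can stop at a nonstationary point | exact strict local minimizer in nearly linear time |
| $\varepsilon=2$ | can stop at a nonstationary point | gap at most $\Delta/T$ |
| $\varepsilon>2$ | can stop at a nonstationary point | gap $O(n/T+n/\sqrt{\varepsilon T})$; high accuracy is CLS-hard |

For $\varepsilon>2$ we prove convergence with explicit constants, but we do not improve the exponent $1/2$. The guarantees concern local optimality, and we have not tested the methods numerically. It would be useful to derandomize Theorem 4.4 on irregular graphs and to reduce its dependence on $\theta$.

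## Appendix A. Proof of Lemma 2.1

Under the hypothesis of (i), formula (2.2) gives $G_i=(\ell_i-\eta)e_b-(AU)_i$. The entries of $(AU)_i$ lie in $[0,r_i]$, which proves (i).

For (ii), let $\hat u_i=e_b$ and $\mu=1-u_{ib}$. Then $\|u_i-e_b\|^2\le2\mu^2\le2\mu$. Expand $E$ in row $i$ around $e_b$ and use (i). The energy at $u_i$ exceeds that at $e_b$ by at least

$$(\eta-\ell_i-r_i)\mu+\frac{\kappa_i}2\|u_i-e_b\|^2 .$$

This is nonnegative if $\kappa_i\ge0$. If $\kappa_i<0$, it is at least $(\eta-\ell_i-r_i+\kappa_i)\mu=(\omega_i-r_i)\mu\ge0$. ∎

## Appendix B. Proof of Theorem 2.2

Let $U$ be a local minimizer and let $i\in\mathcal F$. We show that $u_i=e_b$ for some $b$, with $G_{ic}>G_{ib}$ for all $c\ne b$.

**Case 1.** $\kappa_i<0$. The energy is strictly concave in $u_i$, so $u_i$ is a vertex $e_b$. Along the edge to $e_c$, it changes by $t(G_{ic}-G_{ib})+\kappa_it^2$. This is nonnegative for small $t>0$, which forces $G_{ic}>G_{ib}$.

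**Case 2.** $\kappa_i\ge0$. Then $\omega_i\ge\eta-\ell_i>\min\{\omega_i,r_i\}$. Hence $i$ is labeled and $\eta>\ell_i+r_i$. The energy is convex in $u_i$, and Lemma 2.1(i) gives the strict inequalities at $\hat u_i$. So $\hat u_i$ is the only local minimizer in this row.

The strict inequalities give $\langle\nabla E(U),U'-U\rangle\ge C\|U'-U\|_F$ for all $U'\in\mathcal X$ and some $C>0$. Thus $U$ is strict. The claim about global minimizers follows because they are binary and the penalty vanishes at binary points.

For sharpness, take two cliques of $N>\max\{K,1/\omega_0\}$ labeled nodes, of classes 1 and 2 respectively. For some $s\in[0,1)$, join one more node $v$ to each node of the first clique with weight $(1-s)/(2N)$, and to each node of the second with weight $(1+s)/(2N)$. Choose the clique weights so that all degrees are one.

In the hard model, leave $v$ unlabeled and take $s=0$. If $\varepsilon>2$, then $\kappa_v>0$. At $u_v=e_b$, any $c\in\{1,2\}\setminus\{b\}$ has $G_{vc}-G_{vb}\le-\kappa_v<0$. So no binary point is stationary.

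In the soft model, label $v$ with class 1. Since $\varepsilon>\varepsilon^*$, we can choose $\max\{\eta-1,0\}<s<\min\{\omega_0,1\}$. A binary global minimizer must label both cliques correctly. Indeed, correcting all wrong clique nodes gains $\omega_0$ per node, loses at most $1/N$ per node on the edges to $v$, and loses nothing inside the cliques.

Now if $u_v=e_1$, then $G_{v2}-G_{v1}=\eta-1-s<0$. If $u_v=e_b$ with $b\ne1$, then $G_{v1}-G_{vb}\le s+\eta-1-2\omega_0<0$. In both cases the point is not stationary. ∎

## Appendix C. Proof of Proposition 3.1

The direction $Z=S_0-U_0$ vanishes on $\mathcal L$. By Gershgorin's theorem, $\lambda_{\max}(L_s)\le\rho^{\max}\le\eta$. Therefore $\langle Z,HZ\rangle=\langle Z,(L_s-\eta I)Z\rangle\le0$, and the unit step decreases $E$ by at least $g_0$. The point $S_0\in\Sigma_{\mathcal L}$ is binary, so every row has gap zero by Lemma 2.1(i). ∎

## Appendix D. Proof of Theorem 3.2

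**The graph.** Here $0<\eta<2$. Put $\tau=1-\eta/2$, and fix an integer $R\ge2$ with $\tau\cos\frac\pi{R+1}\ge1-\eta$. Set

$$\varphi_l=\sin\frac{\pi l}{R+1},\qquad\beta=\min\Big\{\frac\eta4,\ \frac{\tau\varphi_1}{8R}\Big\},\qquad w=\frac{\tau+\beta}2<\frac12 .$$

Take a path $0,1,\dots,N+1$ with edge weights $w$. Node $0$ has label 1, node $N+1$ has label 2, and the inner nodes are unlabeled. Each inner node has a private neighbor with label 1, joined with weight $1-2w$.

Add $P=\lceil14N/\tau\rceil$ pairs of unlabeled nodes. The two nodes of a pair are joined with weight $\eta/2$. Each has two private neighbors, with labels 1 and 2, joined with weight $\tau/2$.

Finally, link all labeled nodes in a path of sufficiently light edges, and complete their degrees to one by loops. Then $n=\Theta(N)$ and $\rho^{\max}=2$.

**The dynamics.** Write $u_i=x_ie_1+(1-x_i)e_2$. For the inner path nodes, (2.2) gives

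$$\frac{\partial E}{\partial x_i}=2\big[(1-\eta)x_i-w(x_{i-1}+x_{i+1})+\beta\big],\qquad x_0=1,\quad x_{N+1}=0.\tag{D.1}$$

These derivatives have modulus at most 5. If the nodes of a pair have $x=(1\pm y)/2$, their derivatives are $\pm\tau y$, and the pair contributes $\tau y^2/2$ plus a constant to $E$.

Start the inner path nodes at $x_i=\beta/4$. Start all pairs at the same $y_0\in(0,1/2)$, chosen outside the countable field $\mathbb Q(\delta_0)$. By induction,

$$y_{k+1}=(1-\alpha_k)y_k-\alpha_k\operatorname{sign}y_k,\qquad\alpha_k<1,\qquad y_{k+1}\notin\mathbb Q(\delta_0).$$

Indeed, $y_k\ne0$, so the oracle has no tie on the pairs. A unit step would give $|y|=1$ and $E-E(U_0)\ge3P\tau/8-5N>0$, so it is rejected. In particular, all unlabeled rows keep the support $\{1,2\}$.

**The steps are short.** Along $S_k-U_k$, the pairs contribute at least $P\tau\ge14N$ to the second derivative of $E$. The path contributes at least $-2\eta N\ge-4N$. Since $E$ is quadratic and the step does not increase it, $g_k\ge5N\alpha_k$. The Armijo condition then gives

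$$5\gamma N\sum_k\alpha_k^2\le\Delta\le2n .$$

Hence $\sum_{j<k}\alpha_j\le C\sqrt k$, with $C$ independent of $N$.

**The front is slow.** Call an inner path node *reached* once the oracle has assigned $e_1$ to it. Until then, $x_i\le\beta/4$. At the first such assignment, (D.1) is nonpositive, so $x_{i-1}+x_{i+1}\ge3\beta/2$.

By induction, nodes are reached one at a time from left to right, and $x_{i-1}\ge5\beta/4$ when node $i$ is reached. A coordinate changes by at most $\alpha_k$ in step $k$. So the steps between two consecutive first assignments sum to at least $\beta$. At most $1+C\sqrt k/\beta$ nodes are therefore reached before iteration $k$. For large $N$ and small $c_0$, this is at most $N-R$ whenever $k\le c_0n^2$.

**The gap stays large.** For such $k$, let $i\ge0$ be the last index with $x_i\ge1/2$. Then $i\le N-R$. Increasing $x_{i+l}$ by $\varphi_l/2$ for $1\le l\le R$ is feasible within the current supports. Using $\varphi_{l-1}+\varphi_{l+1}=2\varphi_l\cos\frac\pi{R+1}$, we get

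$$\begin{aligned}g_k&\ge\sum_{l=1}^R\varphi_l\big[w(x_{i+l-1}+x_{i+l+1})-(1-\eta)x_{i+l}-\beta\big]\\&\ge w\varphi_1x_i+\Big(2w\cos\frac\pi{R+1}-1+\eta\Big)\sum_{l=1}^R\varphi_lx_{i+l}-\beta R\ \ge\ \frac{\tau\varphi_1}8 .\end{aligned}$$

This proves (i).

For (ii), start all unlabeled nodes at $e_2$. GFW never moves, and the same calculation with $i=0$ gives $g(U_k)\ge\tau\varphi_1/8$. To obtain (ii) on a loopless graph, take two copies and replace each pair of corresponding loops by one edge of the same weight between their nodes. ∎

## Appendix E. Proof of Lemma 4.1

By (2.1),

$$E(U)-E(U')=\sum_i\pi_{ic}(t_i)+\frac12\sum_{i,j}a_{ij}t_it_j\langle e_c-u_i,e_c-u_j\rangle .$$

The last sum is nonnegative, because

$$\langle e_c-u_i,e_c-u_j\rangle=(1-u_{ic})(1-u_{jc})+\sum_{b\ne c}u_{ib}u_{jb}\ge0.\qquad∎$$

## Appendix F. Proof of Theorem 4.2

Pinned rows stay at their labels and contribute nothing to $g$, by Lemma 2.1(i). All the maxima $\max_t\pi_{ic}(t)$ are nonnegative. By Lemma 4.1, under either rule the expected decrease given $U_k$ is at least

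$$\frac1K\sum_{i\text{ active}}\max_{t\in[0,1]}\pi_{ic_i}(t).$$

Since $\|u_i-e_c\|^2\le2$, for every $t\in[0,1]$ we obtain

$$\mathbb E\,E(U_k)-\mathbb E\,E(U_{k+1})\ge\frac1K\big(t\,\mathbb E\,g(U_k)-\Gamma t^2\big).\tag{F.1}$$

**Parts (i) and (ii).** Summing (F.1) over $KT$ steps bounds the mean gap by $\Delta/(Tt)+\Gamma t$ for every $t\in(0,1]$. If $\Delta<\Gamma T$, the infimum over $t$ is $2\sqrt{\Gamma\Delta/T}$. Otherwise $t=1$ gives at most $2\Delta/T$. This proves (i).

If $\varepsilon\le\varepsilon^*$, all active nodes have $\kappa_i\le0$. The iterates are then binary and $\Gamma=0$, so $t=1$ gives (ii).

**Part (iii).** Here $\Gamma\le n(1-\eta)\le n$ and $\Delta\le3n/2$. Put $\nu=(\eta-\lambda)_+$. The Hessian on the free rows is at least $-\nu I$, and the squared diameter of $\mathcal X$ is at most $2n$. Expanding $E$ from $U$ to a global minimizer gives $g(U)\ge E(U)-E^*-n\nu$.

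By (F.1), the numbers $y_k=\mathbb E\,E(U_k)-E^*-n\nu$ satisfy

$$y_{k+1}\le(1-t/K)\,y_k+nt^2/K .$$

We use the standard block Frank-Wolfe induction [11]. Put $j=k+2K$ and $t=2K/j$. The bound $y_k\le4Kn/j$ holds for $k=0$, and it implies

$$y_{k+1}\le\frac{4Kn(j-1)}{j^2}\le\frac{4Kn}{j+1}.$$

Thus $\Delta'=\mathbb E\,E(U_{KT})-E^*\le\min\{3n/2,\ n\nu+4n/T\}$. Summing (F.1) over the next $KT$ steps bounds their mean gap by

$$\frac{2\Delta'}T+2\sqrt{\frac{\Gamma\Delta'}T}\le\frac{3n}T+2n\sqrt{\frac{(1-\eta)\nu}T}+\frac{4n}T .$$

**Part (iv).** For the random rule, maintain $s_{ij}=\langle u_i,u_j\rangle$ for all edges and for $i=j$. Initializing these numbers costs $O(mK)$. Given $c$, the coefficients of all the $\pi_{ic}$ follow in $O(m)$ operations from $\|u_i-e_c\|^2=s_{ii}-2u_{ic}+1$ and

$$\langle G_i,u_i-e_c\rangle=\kappa_i(s_{ii}-u_{ic})-\sum_ja_{ij}(s_{ij}-u_{jc})-\omega_i\langle\hat u_i,u_i-e_c\rangle .$$

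With $t_i=0$ on inactive rows, the new value of $s_{ij}$ is

$$(1-t_i)(1-t_j)s_{ij}+t_i(1-t_j)u_{jc}+t_j(1-t_i)u_{ic}+t_it_j .$$

Store each row as a scalar times a vector, with a list of its nonzero positions. If $t_i<1$, only the scalar and one entry change. If $t_i=1$, clear the list and charge the cost to the earlier insertions. Each step thus has amortized cost $O(m)$.

For the greedy rule with $\varepsilon\le\varepsilon^*$, the iterates are binary. For active $i$, the row $G_i$ is entrywise nonpositive. It is supported on the class of $i$, its label and the classes of its neighbors. All the $c_i$, and then $c$, can therefore be found in $O(m+K)=O(m)$ operations. ∎

## Appendix G. Proof of Lemma 4.3

Build an alias table [18] for each distribution $(w_{ij}/d_i)_j$. This takes $O(m)$ operations in total and allows draws in constant time. Also allocate an $n\times K$ work array, whose touched entries are reset after each call.

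Let $s=\lceil4/\xi^2\rceil$. For each nonzero $z_{ic}$, draw $s$ independent nodes $j$ from the distribution of $i$. For every draw with $j\ne i$, add $z_{ic}\sqrt{d_i/d_j}/s$ to entry $(j,c)$ of an initially zero matrix $X$. Then

$$\mathbb EX_{jc}=\sum_{i\ne j}\frac{w_{ij}}{d_i}\sqrt{\frac{d_i}{d_j}}\,z_{ic}=(AZ)_{jc},\qquad\operatorname{Var}X_{jc}\le\frac1s\sum_i\frac{w_{ij}}{d_i}\cdot\frac{d_i}{d_j}=\frac1s .$$

By Chebyshev's inequality, a given entry has error above $\xi$ with probability at most $1/4$.

We now take a median of means [1]. Let $Y$ be the entrywise median of $R$ independent copies of $X$, where $R$ is the least odd integer with $R\ge8\ln(nK/p)$. By Hoeffding's inequality, a given entry of $Y$ fails with probability at most $e^{-R/8}\le p/(nK)$. A union bound gives the accuracy claim.

There are $qsR$ draws. An entry touched in fewer than $R/2$ copies has median zero. For any other entry, the $O(R)$ cost of the median is charged to its draws. The total cost is $O(qsR)$. ∎

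## Appendix H. Proof of Theorem 4.4

By the definition of $\theta$, a free node with $\omega_i\ge r_i$ is pinned and has $\eta-\ell_i-r_i\ge\theta$. It satisfies the gradient inequality in (4.1) throughout, by Lemma 2.1(i). Every active node has $\omega_i<r_i$ and $\kappa_i\le-\theta$.

**Accuracy of the scores.** The input of each call to Lemma 4.3 is determined before its random draws are made. So each call fails with conditional probability at most $1/(2M)$. With probability at least $1/2$, no call fails, and we work on this event.

The scores satisfy $h(U_k)=h(U_{k-2^l})+A(U_k-U_{k-2^l})$. Passing from $k$ to $k-2^l$ deletes one nonzero binary digit of $k$. Hence the error of $\tilde h^k$ is a sum of at most $B$ sampling errors. It is entrywise at most $B\xi=\theta/8$.

**Termination.** By (2.1), moving node $i$ from class $b$ to class $c$ decreases $E$ by exactly $h_{ic}-h_{ib}$. Each move therefore gains at least $\theta/2-2\cdot\theta/8=\theta/4$.

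Over binary points with the inactive rows fixed, (2.1) varies by at most

$$\frac12\sum_ir_i+\sum_{i\text{ active}}\omega_i\le\frac{3n}2 .$$

There are thus at most $6n/\theta<M$ moves, and the algorithm stops in Step 3. At that time, $h_{ic}-h_{ib}<3\theta/4$ for every active $i$ with class $b$ and every $c\neq b$. Consequently,

$$G_{ic}-G_{ib}=-\kappa_i-(h_{ic}-h_{ib})>\theta/4 .$$

This proves (4.1). Strict local minimality follows as in Appendix B.

**Cost.** The following count holds whether or not a call fails. The input $Z$ at step $k$ is read from the last $2^l$ moves and has at most $2^{l+1}$ nonzero entries. Each value of $l$ occurs at most $M/2^l$ times. All inputs together therefore have at most $2MB$ nonzero entries. The sampling cost, and the total size of the $Y_k$, is

$$O\big(MB\cdot B^2\theta^{-2}\log(nKM)\big).$$

We store only the current score estimate and the sparse matrices $Y_k$. To pass from $\tilde h^{k-1}$ to $\tilde h^k$, subtract $Y_{k-2^j}$ for $0\le j<l$ and add $Y_k$. Each $Y_k$ is added once and subtracted at most once.

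Keep each row of the estimate in a max-heap, and keep a list of the rows that pass the test in Step 3. Each change of an entry then costs $O(\log K)$. Since $K\le n$ and $M=O(n/\theta)$, the loop costs $O(n\theta^{-3}\log^5(n/\theta))$. Initialization and the check of (4.1) cost $O(mK)$. The expected number of runs is at most two.

With exact scores, a move changes at most $2N_{\max}$ entries. This gives the deterministic bound. ∎

## Appendix I. Proof of Proposition 4.5

Unlabeled rows have $\kappa_i\le1-\eta\le0$, so we first round them to vertices without increasing $E$. We then alternate two phases.

(a) Decrease $E$ in the labeled rows until their contribution to $g$ is at most $\delta/2$.

(b) Stop if the unlabeled contribution is also at most $\delta/2$. Otherwise perform one greedy CFW step on the unlabeled rows only.

As in (F.1), a step in (b) gains at least $\delta/(2K)$. It also gains at least $\eta-1$, because a binary row with positive gap has $\pi_{ic_i}(1)\ge-\kappa_i$. So there are at most $J$ such steps.

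It remains to carry out (a). Put $\mu=\omega_0-\eta\ge1$. The Hessian on the labeled rows lies between $\mu I$ and $3\mu I$. For labeled $i$, choose $c_i\in\arg\min_cG_{ic}$ and put $\gamma_{ic}=G_{ic}-G_{ic_i}$. In all labeled rows at once, move the mass

$$z_{ic}=\min\{u_{ic},\ \gamma_{ic}/(3\mu K)\}$$

from class $c$ to class $c_i$. The squared length of this step is at most $K\sum z_{ic}^2$. The decrease is therefore at least

$$\sum_{i,c}\Big(\gamma_{ic}z_{ic}-\frac{3\mu K}2z_{ic}^2\Big),$$

and our choice maximizes this sum over $0\le z_{ic}\le u_{ic}$.

Let $U^\circ$ minimize $E$ over the labeled rows, with the other rows fixed. Put $\psi=E(U)-E(U^\circ)$ and $y_{ic}=(u_{ic}-u^\circ_{ic})_+$. Strong convexity gives

$$\psi\le\sum_{i,c}\Big(\gamma_{ic}y_{ic}-\frac\mu2y_{ic}^2\Big).$$

Comparing with $z=y/(3K)$ shows that one step gains at least $\psi/(3K)$.

If the labeled gap exceeds $\delta/2$, a Frank-Wolfe step of size $\delta/(12\mu n)$ in those rows shows that $\psi>\delta^2/(48\mu n)$. Since $\psi\le\Delta$ initially, phase (a) ends after $O(K\log(2+n\omega_0\Delta/\delta^2))$ steps. ∎

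## Appendix J. Proof of Theorem 5.1

Rescale the problem of [8] to $f(x)=\frac12x^\top Qx+b^\top x$ on $[-1,1]^N$. We may assume that $Q$ is symmetric with absolute row sums at most 1, that $|b_i|\le1$, and that $\zeta\le1$. Let $g_f$ be the Frank-Wolfe gap of $f$.

It suffices to find $x$ with $g_f(x)\le\zeta^2/4$. Indeed, $x_i+1>\zeta/2$ then implies $\partial_if(x)\le\zeta/2$, and symmetrically at the upper bound. Move every coordinate within $\zeta/2$ of a bound onto that bound. This changes each derivative by at most $\zeta/2$ and gives a solution.

**Step 1: signs.** For each $i<j$ with $q=Q_{ij}>0$, introduce two variables $z,z'\in[-1,1]$. Add to $f$ the term

$$3q(v^2+vv'+v'^2),\qquad v=z-\frac{2x_i-x_j}3,\quad v'=z'-\frac{2x_j-x_i}3 .$$

It expands to

$$3q(z^2+zz'+z'^2-zx_i-z'x_j)+q(x_i^2-x_ix_j+x_j^2),$$

so it cancels the monomial $qx_ix_j$. Write the result as $\tilde f(y)=\frac12y^\top\tilde Qy+\tilde b^\top y$, where $y$ lists all the variables. The absolute row sums of $\tilde Q$ are at most 12.

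Every $s\in[-1,1]^N$ extends to a feasible $\tilde s$ at which all $v,v'$ vanish. The added terms are nonnegative quadratic forms in $v,v'$, so $\langle\nabla\tilde f(y),y-\tilde s\rangle\ge\langle\nabla f(x),x-s\rangle$. Hence $g_{\tilde f}(y)\ge g_f(x)$.

Give each variable $y_i$ an ordered pair of *allowed* classes $(c_i^+,c_i^-)$. Use $(1,2)$ for the original variables, $(1,3)$ for the $z$ and $(3,2)$ for the $z'$. Put $p_i=e_{c_i^+}-e_{c_i^-}$ and $o_i=(e_{c_i^+}+e_{c_i^-})/2$. The product $\langle p_i,p_j\rangle$ is $-1$ between a $z$ and a $z'$, and is 1 or 2 otherwise. Thus $\tilde Q_{ij}\langle p_i,p_j\rangle\le0$ for all $i\ne j$.

**Step 2: the graph.** Let $\sigma>0$ be a small rational depending only on $\eta\in(0,1)$. All constants in $O(\sigma)$ are absolute. Create one unlabeled node per variable, with

$$w_{ij}=-\frac{4\sigma\tilde Q_{ij}}{\langle p_i,p_j\rangle}\ge0\quad(i\ne j),\qquad w_{ii}=1-\eta-2\sigma\tilde Q_{ii}>0 .$$

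With sums over unlabeled nodes, define $\beta_i^\pm$ by

$$\beta_i^++\beta_i^-=1-\sum_jw_{ij},\qquad\beta_i^+-\beta_i^-=-2\sigma\tilde b_i-\sum_{j\ne i}w_{ij}\langle p_i,o_j\rangle .$$

Then $\beta_i^\pm=\eta/2+O(\sigma)\in(0,1)$. Join $i$ to $\lceil1/\sigma\rceil$ private nodes with label $c_i^\pm$, which share the weight $\beta_i^\pm$ equally. Link all labeled nodes in a path with weights $\sigma$, and complete their degrees to one by loops.

Unlabeled nodes now have $\kappa_i=2\sigma\tilde Q_{ii}$. Labeled nodes have $\ell_i=r_i\le3\sigma$ and $\kappa_i>0$. The only allowed class of a labeled node is its label.

Let $\Phi\subset\Sigma_{\mathcal L}$ be the face on which all rows use only allowed classes. Parametrize its unlabeled rows by $u_i=o_i+y_ip_i/2$. Substituting in (2.1) gives $E=\sigma\tilde f(y)+\text{const}$ on $\Phi$.

**Step 3: points outside the face.** Given $U\in\mathcal X$, let $\mu_i$ be the mass of row $i$ on classes that are not allowed. Move this mass to an allowed class, obtaining $U'\in\Phi$. The rows of $V=U-U'$ satisfy $\|v_i\|_1=2\mu_i$. For every $S\in\Phi$,

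$$\langle\nabla E(U),U-S\rangle-\langle\nabla E(U'),U'-S\rangle=\langle\nabla E(U'),V\rangle+\sum_{i,j}H_{ij}\langle v_i,u_j-s_j\rangle.\tag{J.1}$$

At $U'$, an unlabeled row has $G_{ic}=-\eta/2+O(\sigma)$ on its allowed classes, and $G_{ic}=O(\sigma)$ on the others. For labeled rows, Lemma 2.1(i) gives a margin of $\eta-6\sigma$. So the first term on the right of (J.1) is at least $(\eta/2-O(\sigma))\sum_i\mu_i$.

We split the double sum according to $j$.

- For unlabeled $j$, use $|\langle v_i,u_j-s_j\rangle|\le2\mu_i$, together with $\sum_{j\notin\mathcal L}|H_{ij}|=O(\sigma)$ for every $i$.
- For labeled $j$, we have $u_j-s_j=v_j$. The diagonal term is nonnegative, and the other terms sum to at least $-2r_j\mu_j\ge-6\sigma\mu_j$.

Thus (J.1) is nonnegative for small $\sigma$. If $y$ corresponds to $U'$, maximizing over $S$ gives

$$g(U)\ge\sigma g_{\tilde f}(y)\ge\sigma g_f(x).$$

**Step 4: removing loops.** Replace every node by two copies, both carrying its label if it has one. Replace each edge by four edges of half its weight, and each loop by an edge of the same weight between the copies. Degrees remain one. If the copies carry $U+Z$ and $U-Z$, the new energy is

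$$2E(U)+\sum_i(1+w_{ii}+\omega_i-\eta)\|z_i\|^2+\text{const}.$$

The coefficients in the sum are positive. Testing against points with equal copies shows that the new gap is at least $2g(U)$.

The construction takes polynomial time. Any point with gap at most $\delta=\sigma\zeta^2/2$ yields $g_f(x)\le\zeta^2/4$, as required. ∎
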